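# Approximation of quasi-nonexpansive mappings by S-mappings generated by a finite family of nonspreading mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $S$-mapping generated by nonspreading mappings with a common fixed point is known to be quasi-nonexpansive. We prove an approximate converse. Let $Q$ be a quasi-nonexpansive mapping in a separable Hilbert space. After one dimension is added to the space, $Q$ is approximated by $S$-mappings generated by $N$ nonspreading mappings with common fixed point set $F(Q)$, with error at most $(\pi^2/32+o(1))N^{-2}\operatorname{dist}(x,F(Q))$ at each point $x$. The order and the constant are best possible, however many dimensions are added. We also characterize the fixed point sets for which pointwise approximation is always possible in the original space.

**Keywords:** nonspreading mapping; quasi-nonexpansive mapping; $S$-mapping; sharp constant

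## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. A mapping $Q:C\to H$ is *quasi-nonexpansive* if its fixed point set $F(Q)$ is nonempty and $\|Qx-p\|\le\|x-p\|$ for all $x\in C$ and $p\in F(Q)$. The set $F(Q)$ is then closed and convex [1]. Following Kohsaka and Takahashi [2], a mapping $T$ is *nonspreading* if
$$2\|Tx-Ty\|^2\le\|Tx-y\|^2+\|x-Ty\|^2 \tag{1.1}$$
for all $x,y$ in its domain. Iemoto and Takahashi [3] gave the equivalent form
$$\|Tx-Ty\|^2\le\|x-y\|^2+2\langle x-Tx,y-Ty\rangle. \tag{1.2}$$
Metric projections onto closed convex sets are nonspreading.

In 2009, Kangtunyakarn and Suantai [4] combined a finite family of nonexpansive mappings into a single mapping, the $S$-mapping (Definition 2.1 below). In 2012, Kangtunyakarn [5] applied this construction to nonspreading mappings. His convergence theorem for the hybrid method rests on the following result, stated here for positive weights.

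**Theorem 1.1** (See [5, Lemma 2.9]) *Let $T_1,\dots,T_N:C\to C$ be nonspreading mappings with a common fixed point. Every $S$-mapping that they generate with positive weights is quasi-nonexpansive, and $F(S)=\bigcap_{i=1}^NF(T_i)$.*

If the $T_i$ are nonexpansive, then so is $S$. In the nonspreading case no analogue of (1.2) for $S$ is given in [5], and the convergence proof returns to the individual $T_i$. One might expect $S$ to satisfy a weaker inequality, such as those defining $\lambda$-hybrid [6] or generalized hybrid [7] mappings. This leads to our question: *which mappings can be produced as $S$-mappings of nonspreading mappings with a common fixed point?*

The closest later work known to us proves that various properties pass from a family to its combinations. See [8] for averaged mappings, [9, 10] for quasi-nonexpansive mappings and demicontractions, and [11] for a construction involving a strictly pseudononspreading mapping. We know of no result in the converse direction for nonspreading families.

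We show that, in a separable space with one dimension added, $(1-\eta)Q+\eta P_{F(Q)}$ is *exactly* the restriction of such an $S$-mapping, for every quasi-nonexpansive $Q$ and every $\eta\in(0,1)$ (Theorem 3.1). Neither continuity nor demiclosedness is assumed. The best worst-case error with $N$ mappings is asymptotic to $\pi^2/(32N^2)$ (Theorem 3.2 and Corollary 3.4).

Without the extra dimension, the answer depends on the fixed point set (Theorem 3.3). In infinite dimensions, every quasi-nonexpansive self-mapping of $H$ with a compact fixed point set is a pointwise limit of $S$-mappings of nonspreading families with that common fixed point set. In finite dimensions, the corresponding assertion fails for every fixed point set other than $H$.

The weights are chosen as part of our construction. The generating mappings are obtained using the axiom of choice, and we do not claim that they are continuous.

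## 2 Preliminaries

Let $F$ be a nonempty closed convex set. We write $P=P_F$ for the metric projection and $d(x)=\|x-Px\|$. Recall that $\langle x-Px,Px-p\rangle\ge0$ for $p\in F$. A mapping $Q$ on a set $X\supset F$ is *$F$-quasi-nonexpansive* if $\|Qx-p\|\le\|x-p\|$ for all $x\in X$ and $p\in F$. By (1.2), a nonspreading mapping that fixes each point of $F$ has this property. We identify $H$ with $H\times\{0\}\subset H\oplus\mathbb R$.

For a convex combination $\bar u=\sum_i\lambda_iu_i$ and any $q$, we have
$$\sum_i\lambda_i\|u_i-q\|^2-\|\bar u-q\|^2=\sum_i\lambda_i\|u_i-\bar u\|^2=\sum_{i<j}\lambda_i\lambda_j\|u_i-u_j\|^2. \tag{2.1}$$

**Definition 2.1** (See [4]) Let $T_1,\dots,T_N$ be self-mappings of a convex set. Let $\alpha_1^k,\alpha_2^k,\alpha_3^k\ge0$ have sum $1$ for each $k$. Put $U_0=I$ and
$$U_k=\alpha_1^kT_kU_{k-1}+\alpha_2^kU_{k-1}+\alpha_3^kI,\qquad k=1,\dots,N.$$
Then $S=U_N$ is the *$S$-mapping* generated by $T_1,\dots,T_N$ with the weights $\alpha_i^k$.

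The first lemma follows by the classical method of Kirszbraun [12] and Minty [13].

**Lemma 2.1** *A nonspreading mapping from a nonempty subset $X$ of a Hilbert space $K$ into $K$ extends to a nonspreading self-mapping of $K$.*

*Proof* Call the mapping $T$. By Zorn's lemma it suffices to add one point to $X$, and by translation we may take this point to be $0$. We need $v$ such that
$$f_x(v):=2\|v-Tx\|^2-\|v-x\|^2-\|Tx\|^2\le0\qquad(x\in X).$$
Each inequality defines a weakly compact set, so it suffices to consider finitely many points $x_i$. Put $u_i=Tx_i$ and let $v$ minimize $\max_if_{x_i}$. There are convex coefficients $\lambda_i$, supported where the maximum is attained, with $\sum\lambda_i\nabla f_{x_i}(v)=0$. Thus $v=2\bar u-\bar x$, where bars denote $\lambda$-averages, and
$$\max_if_{x_i}(v)=-\|2\bar u-\bar x\|^2+\sum_i\lambda_i(\|u_i\|^2-\|x_i\|^2).$$
Averaging (1.1) with the weights $\lambda_i\lambda_j$ bounds the last sum by $2\|\bar u\|^2-2\langle\bar u,\bar x\rangle$. Hence $\max_if_{x_i}(v)\le-\|\bar u\|^2-\|\bar u-\bar x\|^2\le0$. □

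For an $S$-mapping and a point $x$, we use the notation
$$x_k=U_kx,\qquad x_k'=T_kx_{k-1},\qquad a_k(x)=x_{k-1}-x_k',$$
$$\ell_k(x,p)=\|x_{k-1}-p\|^2-\|x_k'-p\|^2,\qquad w_k=\prod_{j=k+1}^N(1-\alpha_3^j),\qquad \mu_k=w_k\alpha_1^k,$$
$$v_k(x)=\alpha_1^k\|x_k'-x_k\|^2+\alpha_2^k\|x_{k-1}-x_k\|^2+\alpha_3^k\|x-x_k\|^2.$$
Note that $w_N=1$, $w_k-w_{k-1}=w_k\alpha_3^k$ and $\mu_k\le w_{k-1}$. By (2.1), $v_k(x)\ge\alpha_1^k\alpha_2^k\|a_k(x)\|^2$.

**Lemma 2.2** *Let $T_1,\dots,T_N$ be nonspreading with a common fixed point $p$, and put $f_k=\|x_k-y_k\|^2$. Then $\ell_k(x,p)\ge0$, and for $1\le k\le N$ and $0\le n\le N$,*
$$w_k(x-x_k)=\sum_{j\le k}\mu_ja_j(x), \tag{2.2}$$
$$\|x-p\|^2-\|Sx-p\|^2=\sum_{j=1}^N\bigl(\mu_j\ell_j(x,p)+w_jv_j(x)\bigr), \tag{2.3}$$
$$f_N-f_0\le w_n(f_n-f_0)+2\sum_{j>n}\mu_j\langle a_j(x),a_j(y)\rangle, \tag{2.4}$$
$$2\langle a_k(x),y_k'\rangle+2\langle a_k(y),x_k'\rangle\le\ell_k(x,0)+\ell_k(y,0). \tag{2.5}$$

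*Proof* The sign of $\ell_k(x,p)$ follows from (1.2). Put $D_k=\|x-p\|^2-\|x_k-p\|^2$. Definition 2.1, (2.1) and (1.2) give
$$\begin{aligned}
x-x_k&=(1-\alpha_3^k)(x-x_{k-1})+\alpha_1^ka_k(x),\\
D_k&=(1-\alpha_3^k)D_{k-1}+\alpha_1^k\ell_k(x,p)+v_k(x),\\
f_k-f_0&\le(1-\alpha_3^k)(f_{k-1}-f_0)+2\alpha_1^k\langle a_k(x),a_k(y)\rangle.
\end{aligned}$$
Multiplying by $w_k$ and summing proves (2.2)–(2.4). Expanding (1.1) for $T_k$ at $x_{k-1},y_{k-1}$ gives (2.5). □

We next give a way to prescribe the mappings $U_k$ in advance. For mappings $W,V$ with the same domain, put
$$B(W,V;x,y)=\|Wx-Vy\|^2-\|Vx-Vy\|^2.$$
If $W$ is injective, the mapping $Wx\mapsto Vx$ is nonspreading exactly when $B(W,V;x,y)+B(W,V;y,x)\ge0$ for all $x,y$.

**Definition 2.2** Let $K$ be a Hilbert space and $F\subset X\subset K$. Mappings $W_1,\dots,W_N:X\to K$ form a *chain* if the following hold.

- (C1) Each $W_k$ fixes every point of $F$, and $W_1=(1-\lambda)I+\lambda P$ for some $\lambda\in(0,1)$.
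- (C2) $W_1,\dots,W_{N-1}$ are injective.
- (C3) There is $c>0$ such that, for $2\le k\le N$ and $x,y\in X$,
$$B(W_{k-1},W_k;x,y)+B(W_{k-1},W_k;y,x)\ge c\bigl(d(x)^2+d(y)^2\bigr).$$

Since $P$ is monotone, $W_1$ is automatically injective.

**Lemma 2.3** *For every chain $W_1,\dots,W_N$, there are nonspreading mappings $T_1,\dots,T_N:K\to K$ with $\bigcap_iF(T_i)=F$ and positive weights such that $S=W_N$ on $X$.*

*Proof* Taking $y=p\in F$ in (C3), we obtain
$$\|W_kx-p\|\le\|W_{k-1}x-p\|\le\|x-p\|. \tag{2.6}$$
Let $T_1=P$, with weights $(\lambda,\frac{1-\lambda}2,\frac{1-\lambda}2)$. For $k\ge2$ and $\beta\in(0,1)$, put
$$W=W_{k-1},\qquad G=(W-W_k)+(I-W_k),\qquad V=W_k-\beta G.$$
By (2.6), $\|Gx\|\le4d(x)$. We have
$$\begin{aligned}B(W,V;x,y)={}&2\langle Wx-Vx,Px-Py\rangle\\&+\langle Wx-Vx,(Wx-Px)+(Vx-Px)-2(Vy-Py)\rangle.\end{aligned}$$
The second term differs from its value at $\beta=0$ by at most an absolute constant times $\beta(d(x)^2+d(y)^2)$. The first term changes by $2\beta\langle Gx,Px-Py\rangle$. For $u\in\{x,Wx\}$, (2.6) gives
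$$0\le\|u-Py\|^2-\|W_kx-Py\|^2\le d(x)^2+2\langle u-W_kx,Px-Py\rangle.$$
So the change in the first term is at least $-2\beta d(x)^2$.

By (C2) and (C3), $Wx\mapsto Vx$ is therefore a well-defined nonspreading mapping for small $\beta$. It fixes every point of $F$. Extend it to $T_k:K\to K$ by Lemma 2.1, and use the weights $(1,\beta,\beta)/(1+2\beta)$. Since $V+\beta W+\beta I=(1+2\beta)W_k$, induction gives $U_k=W_k$ on $X$. Finally, $F(T_1)=F\subset F(T_k)$ for all $k$. □

Let $\eta\in(0,1)$ and $\sigma=\sqrt{2\eta}$. Call a sequence $0=t_0\le t_1\le\dots\le t_m=1$ *admissible* if each pair $t\le t'$ of consecutive terms satisfies one of the following conditions.

- (A) $t'-t\le\eta$.
- (B) $t'-t\le(1-t)/2$ and $t'-t\le4\sigma s$, where $s=\min\{\sqrt{t(1-t)},\sqrt{t'(1-t')}\}$.

Let $m(\eta)$ be the least possible $m$, which is finite by (A). By repeating a term, we obtain an admissible sequence for every $m\ge m(\eta)$.

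**Lemma 2.4** *As $\eta\to0$, we have $m(\eta)\le\pi/\sqrt{32\eta}+O(\eta^{-1/4})$.*

*Proof* Assume that $J=\lfloor\eta^{-1/4}\rfloor\ge12$, and put $\theta=\eta J^2\le1/144$. On $[0,\theta]$ use the points $\eta j^2$, $0\le j\le J$. On $[1-\theta,1]$ use the points $1-\eta j^2$, $3\le j\le J$, followed by nine steps of length $\eta$.

The first step and the last nine satisfy (A). A remaining step between the indices $j$ and $j+1$ has length $\eta(2j+1)\le4\eta j\le4\sigma s$. The other inequality in (B) is clear on $[0,\theta]$. On $[1-\theta,1]$ it reads $2j+1\le(j+1)^2/2$, which holds for $j\ge3$.

On $[\theta,1-\theta]$ write $t=\sin^2\varphi$, and put $s_0=\sqrt{\theta(1-\theta)}$. Use equal increments $\Delta\le2\sigma/(1+\sigma/s_0)$ of $\varphi$. Since $s\ge s_0$,
$$t'-t=\sin(\varphi+\varphi')\sin\Delta\le(2s+\Delta)\Delta\le4\sigma s.$$
Also $4\sigma s\le4\sigma\sqrt{1-t}\le(1-t)/2$, because $1-t\ge144\eta$. This part needs at most $\pi/(4\sigma)+\pi/(4s_0)+1$ steps. Both $J$ and $1/s_0$ are $O(\eta^{-1/4})$. □

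The next lemma contains the main construction. We lift each point off $H$ and move it in the direction $Qx-x$, sending it to the opposite side of $H$ at every step. The crossings make the inner product in (1.2) large enough to absorb the irregularity of $Q$. Moving along an arc in many steps with a small total loss of norm is familiar from products of projections, for example in Hundal [14]. The gain from the crossings is particular to (1.2).

**Lemma 2.5** *Let $F\subset X\subset H$, where $X\setminus F$ has at most the cardinality of the continuum. Let $Q:X\to H$ be $F$-quasi-nonexpansive, $\eta\in(0,1)$ and $N\ge m(\eta)+3$. Then there is a chain $W_1,\dots,W_N:X\to H\oplus\mathbb R$ with $W_N=(1-\eta)Q+\eta P$.*

*Proof* Put $\kappa=1-\eta$, $\lambda=\eta^2/4$ and $m=N-3$, and take an admissible sequence $t_0,\dots,t_m$. Choose disjoint nondegenerate closed intervals $I_0>I_1>\dots>I_m$ in $(\kappa\eta,\eta-2\lambda)$. Define
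$$a(x)=\|x-Qx\|,\qquad Q_j=(1-t_j)I+t_jQ,\qquad \rho_j(x)=\|Q_jx-Px\|.$$
Then $a(x)\le2d(x)$ and $\rho_j(x)\le d(x)$. For numbers $g_j(x)\in I_j$, put
$$z_j(x)=\kappa Q_jx+\eta Px,$$
$$h_j(x)=\bigl(g_j(x)d(x)^2+\kappa t_j(1-t_j)a(x)^2+\kappa\eta\rho_j(x)^2\bigr)^{1/2}.$$

We choose $g_j$ so that $h_j$ is injective on $X\setminus F$. To do so, well-order $X\setminus F$ so that every point has fewer than continuum many predecessors. At each point, an interval of values of $h_j$ is available, and we take one not used before. Note that $h_j$ vanishes exactly on $F$.

Let $W_1=(1-\lambda)I+\lambda P$, $W_N=z_m$, and
$$W_{j+2}x=\bigl(z_j(x),(-1)^jh_j(x)\bigr),\qquad 0\le j\le m.$$
Conditions (C1) and (C2) hold. To prove (C3), we use two identities. First, (2.1) gives, for $q\in H$,
$$\|W_{j+2}x-q\|^2=\kappa(1-t_j)\|x-q\|^2+\kappa t_j\|Qx-q\|^2+\eta\|Px-q\|^2+g_j(x)d(x)^2. \tag{2.7}$$
Second, if $W=(z,\pm h)$, $V=(z',\mp h')$ and $q=z'(y)$, then
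$$B(W,V;x,y)=\|Wx-q\|^2-\|Vx-q\|^2+2\bigl(h(x)+h'(x)\bigr)h'(y). \tag{2.8}$$

*The first step.* Let $q=z_0(y)=Py+\kappa(y-Py)$. By (2.1) and (2.7),
$$\|W_1x-q\|^2-\|W_2x-q\|^2=(\eta-\lambda)\bigl(\|x-q\|^2-\|Px-q\|^2\bigr)-\bigl(\lambda(1-\lambda)+g_0(x)\bigr)d(x)^2.$$
The projection inequality gives $\|x-q\|^2-\|Px-q\|^2\ge d(x)^2-2\kappa d(x)d(y)$. Since $h_0^2\ge\kappa\eta d^2$, (2.8) yields
$$B(W_1,W_2;x,y)\ge(\eta-2\lambda-\max I_0)\,d(x)^2.$$

*The last step.* By (2.8), $B(W_{N-1},W_N;x,y)=h_m(x)^2\ge\kappa\eta d(x)^2$.

*The intermediate steps.* Fix $1\le j\le m$. Put $\tau=t_j-t_{j-1}$ and $\underline h=\min\{h_{j-1},h_j\}$. Let $c_0>0$ be the least gap between the intervals $I_i$.

The affine function $q\mapsto\|x-q\|^2-\|Qx-q\|^2$ has Lipschitz constant $2a(x)$ and is nonnegative at $Py$. Also $\|z_j(y)-Py\|\le\rho_j(y)$. Hence (2.7) and (2.8) give
$$B(W_{j+1},W_{j+2};x,y)\ge c_0d(x)^2-2\kappa\tau a(x)\rho_j(y)+4\underline h(x)\underline h(y).$$
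It remains to prove that
$$\kappa\tau\bigl(a(x)\rho_j(y)+a(y)\rho_j(x)\bigr)\le4\underline h(x)\underline h(y). \tag{2.9}$$

In case (A), the left side is at most $4\kappa\eta d(x)d(y)$, and $\underline h^2\ge\kappa\eta d^2$ gives (2.9).

In case (B), $Q_j$ is a convex combination of $Q_{j-1}$ and $Q$ in which $Q$ has weight at most $1/2$. Thus $2\rho_j^2\le\rho_{j-1}^2+d^2$. We also have $2\rho_j^2\le\rho_j^2+d^2$. It follows that
$$\underline h^2\ge\kappa\bigl(s^2a^2+\sigma^2\rho_j^2\bigr).$$
By the Cauchy–Schwarz inequality,
$$\underline h(x)\underline h(y)\ge\kappa\sigma s\bigl(a(x)\rho_j(y)+a(y)\rho_j(x)\bigr).$$
Since $\tau\le4\sigma s$, this proves (2.9). □

## 3 Main results

Put $N(\eta)=m(\eta)+3$. By Lemma 2.4,
$$N(\eta)\le\frac{\pi}{\sqrt{32\eta}}+O(\eta^{-1/4})\qquad(\eta\to0). \tag{3.1}$$

**Theorem 3.1** *Let $C$ be a nonempty closed convex subset of a separable Hilbert space $H$, and let $Q:C\to H$ be quasi-nonexpansive. Let $\eta\in(0,1)$ and $N\ge N(\eta)$. Then there are nonspreading self-mappings $T_1,\dots,T_N$ of $H\oplus\mathbb R$ with $\bigcap_iF(T_i)=F(Q)$, and positive weights, whose $S$-mapping satisfies*
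$$Sx=(1-\eta)Qx+\eta P_{F(Q)}x\qquad(x\in C).$$
*In particular, $\|Sx-Qx\|\le\eta\operatorname{dist}(x,F(Q))$ for all $x\in C$.*

*Proof* A separable Hilbert space has at most the cardinality of the continuum. Apply Lemmas 2.5 and 2.3 with $X=C$ and $F=F(Q)$. The last assertion follows from $\|Qx-Px\|\le d(x)$. □

A single mapping of the real line shows that the leading term in (3.1) cannot be improved.

**Theorem 3.2** *Define a quasi-nonexpansive mapping $Q:\mathbb R\to\mathbb R$ with $F(Q)=(-\infty,0]$ by*
$$Qr=\begin{cases}r&\text{if }r\le0,\\ r^2&\text{if }0<r<1,\\ -r&\text{if }r\ge1.\end{cases}$$
*For each $N$, let $K_N$ be a Hilbert space containing $\mathbb R$ as a subspace. Let $S_N$ be an $S$-mapping, with arbitrary weights, generated by $N$ nonspreading self-mappings of $K_N$ that fix every point of $F(Q)$. If $\|S_Nr-Qr\|\le\varepsilon_N\operatorname{dist}(r,F(Q))$ for all $r\in\mathbb R$, then*
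$$\liminf_{N\to\infty}N^2\varepsilon_N\ge\frac{\pi^2}{32}.$$

*Proof* It suffices to consider subsequences on which $\varepsilon_N\to0$. Let $e$ be the unit vector $1\in\mathbb R$, and let $u^\perp$ denote the component of $u$ orthogonal to $e$. Put
$$S=S_N,\quad\delta=\varepsilon_N+N^{-3},\quad \sigma=\sqrt{2\delta},\quad x=e,\quad y=(1-N^{-3})e.$$
Then $\|Sx+e\|\le\delta$ and $\|Sy-y\|\le\delta$. By (2.3),
$$\mu_k\ell_k(x,0)\le2\delta,\qquad\mu_k\ell_k(y,0)\le2\delta. \tag{3.2}$$
Quasi-nonexpansiveness at $0$, and at $-re$ as $r\to\infty$, gives $\|T_ku\|\le\|u\|$ and $\langle T_ku,e\rangle\le\langle u,e\rangle$ for all $u$.

Fix $z\in\{x,y\}$. For $\|u\|\le\|z\|$, put $t(u)=\langle z-u,e\rangle\in[0,2]$. Then $\|u^\perp\|\le\psi(t(u))$, where $\psi(t)=\sqrt{t(2-t)}$. By (2.2), the numbers
$$\tau_k(z):=w_kt(z_k)=\sum_{j\le k}\mu_j\langle a_j(z),e\rangle$$
are nondecreasing in $k$, with $\tau_0(z)=0$. Moreover, $\tau_N(x)\ge2-\delta$ and $\tau_N(y)\le\delta$.

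We have $t(z_k)=\alpha_1^kt(z_k')+\alpha_2^kt(z_{k-1})$ and $t(z_{k-1})\le t(z_k')$. Together with $\mu_k\le w_{k-1}$, these relations give
$$\mu_kt(z_k')\le\tau_k(z)\le t(z_k'),\qquad \mu_kt(z_{k-1})\le\tau_{k-1}(z)\le t(z_{k-1}).$$
Consequently,
$$\sqrt{\mu_k}\,\|(z_k')^\perp\|\le\psi(\tau_k(z)),\qquad\sqrt{\mu_k}\,\|z_{k-1}^\perp\|\le\psi(\tau_{k-1}(z)). \tag{3.3}$$
For $z=y$, both right sides are at most $\sigma$, and $\mu_k\langle y-y_k',e\rangle\le\delta$.

Write $\tau_k=\tau_k(x)$, and multiply (2.5) by $\mu_k/2$. The components along $e$ satisfy
$$\mu_k\langle a_k(x),e\rangle\langle y_k',e\rangle\ge\tau_k-\tau_{k-1}-4\delta,\qquad \mu_k\langle a_k(y),e\rangle\langle x_k',e\rangle\ge-\delta.$$
By (3.3), the orthogonal components satisfy
$$\mu_k|\langle a_k(x)^\perp,(y_k')^\perp\rangle|\le\sigma\bigl(\psi(\tau_{k-1})+\psi(\tau_k)\bigr),\qquad \mu_k|\langle a_k(y)^\perp,(x_k')^\perp\rangle|\le2\sigma\psi(\tau_k).$$
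Using (3.2), we obtain
$$\tau_k-\tau_{k-1}\le\sigma\bigl(\psi(\tau_{k-1})+3\psi(\tau_k)\bigr)+7\delta.$$

Fix $\theta>0$. The increments tend to zero uniformly in $k$, the function $\psi$ is uniformly continuous, and $\delta=\sigma^2/2$. Hence, for large $N$ and all $k$,
$$\tau_k-\tau_{k-1}\le4\sigma\Bigl(\theta+\min_{[\tau_{k-1},\tau_k]}\psi\Bigr).$$
It follows that
$$\int_0^{2-\delta}\frac{dt}{\theta+\psi(t)}\le4\sigma N=N\sqrt{32\delta}.$$
Let $N\to\infty$ and then $\theta\to0$. Since $\int_0^2dt/\psi(t)=\pi$, the assertion follows. □

We now ask when the extra dimension can be omitted. Call $F\subset H$ *thin* if there are unit vectors $e_n$ converging weakly to $0$ such that $\langle e_n,p\rangle\to0$ uniformly for $p$ in each bounded subset of $F$.

In infinite dimensions, compact sets are thin, as are subsets of closed subspaces of infinite codimension. Sets with an interior point and the positive cone of $\ell^2$ are not thin. No subset of a finite-dimensional space is thin.

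**Theorem 3.3** *Let $F\ne H$ be a nonempty closed convex subset of a Hilbert space $H$. Let $\mathcal S(F)$ consist of the $S$-mappings generated, with positive weights, by finite families of nonspreading self-mappings of $H$ with common fixed point set $F$. The following are equivalent.*

(i) *Every quasi-nonexpansive $Q:H\to H$ with $F(Q)=F$ lies in the closure of $\mathcal S(F)$ in the topology of pointwise norm convergence.*

(ii) *$F$ is thin.*

*Proof* By translation, assume that $0\in F$. Put $F_1=\{p\in F:\|p\|\le1\}$ and $\omega(u)=\sup_{p\in F_1}|\langle u,p\rangle|$. By convexity,
$$|\langle u,p\rangle|\le\omega(u)(1+\|p\|)\qquad(p\in F). \tag{3.4}$$
Thus $F$ is thin exactly when $\omega(e_n)\to0$ for some weakly null sequence of unit vectors.

**(ii) ⇒ (i).** Take such a sequence and put $\omega_n=\omega(e_n)$. By (3.4),
$$\sup_{p\in F}\ \min_{\|g\|\le\omega_n}\langle\pm e_n-g,p\rangle\le\omega_n.$$
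The ball is weakly compact, so the minimax theorem [15] allows us to interchange the supremum and the minimum. We obtain vectors $u_n^\pm$ with
$$\|u_n^\pm\mp e_n\|\le\omega_n,\qquad\langle u_n^\pm,p\rangle\le\omega_n\quad(p\in F). \tag{3.5}$$

Let $Z\subset H\setminus F$ be finite and $\eta\in(0,1)$. Apply Lemma 2.5 on $X=F\cup Z$, and write the resulting chain as $W_k=(\zeta_k,r_k)$, so that $r_1=r_N=0$. Define mappings $V_k:X\to H$, depending on $n$, as follows. They fix every point of $F$, $V_1=W_1$, and for $x\in Z$,
$$V_{k-1}x-V_kx=\zeta_{k-1}(x)-\zeta_k(x)+|r_{k-1}(x)-r_k(x)|\,u_n^\pm,$$
where the sign is that of $r_{k-1}(x)-r_k(x)$.

Then $V_kx=\zeta_k(x)+r_k(x)e_n+o(1)$. Hence all inner products among the vectors $V_kx$, $x\in Z$, converge to the corresponding inner products among the $W_kx$. By (3.5), uniformly in $p\in F$,
$$\|V_{k-1}x-p\|^2-\|V_kx-p\|^2\ge\|W_{k-1}x-p\|^2-\|W_kx-p\|^2-o(1).$$
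So, for large $n$, the $V_k$ satisfy (C3) with $c/2$ in place of $c$.

For $k<N$ and large $n$, $V_k$ is injective on $Z$. Also $V_kx\notin F$ for $x\in Z$, since otherwise (C3) would fail at step $k+1$ with $y=V_kx$. Thus the $V_k$ form a chain in $H$. By Lemma 2.3, $V_N$ is the restriction of a member of $\mathcal S(F)$. On $Z$ it tends to $(1-\eta)Q+\eta P$ as $n\to\infty$. Since $Z$ and $\eta$ are arbitrary, (i) follows.

**(i) ⇒ (ii).** Suppose that $F$ is not thin. It suffices to find an $F$-quasi-nonexpansive $Q$ outside the closure of $\mathcal S(F)$. Indeed, the mappings $(1-\eta)Q+\eta P$ are quasi-nonexpansive, have fixed point set exactly $F$, and converge pointwise to $Q$ as $\eta\to0$.

The space $E=F^\perp$ is finite-dimensional. Let $R$ be the orthogonal projection onto $E^\perp$. There is $c>0$ with $\omega(u)\ge c\|Ru\|$ for all $u$. Otherwise there would be unit vectors in $E^\perp$ on which $\omega$ tends to zero. Their weak cluster points would lie in $E\cap E^\perp=\{0\}$, so $F$ would be thin.

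For $S\in\mathcal S(F)$, put $L(x)=\sup_{p\in F_1}(\|x-p\|^2-\|Sx-p\|^2)$. Since $2\langle a_k(x),p\rangle=\ell_k(x,0)-\ell_k(x,p)$, (2.3) gives
$$\sum_k\mu_k|\langle a_k(x),p\rangle|\le L(x)\qquad(p\in F_1).$$
Therefore $\|\sum_k\theta_k\mu_kRa_k(x)\|\le L(x)/c$ whenever $|\theta_k|\le1$. Averaging the square over all choices of signs, as in Orlicz's classical argument, and using (2.2), we get
$$\sum_k\mu_k^2\|Ra_k(x)\|^2\le L(x)^2/c^2,\qquad w_k\|R(x-x_k)\|\le L(x)/c. \tag{3.6}$$

*Case 1: $E=\{0\}$.* Choose $x\notin F$ and $y$ with $0<\|x-y\|<d(x)$. Let $Qy=Py$, and let $Q$ be the identity elsewhere. Suppose that a sequence in $\mathcal S(F)$ converges to $Q$ at $x$ and $y$. Along it, $L(x)\to0$ and $L(y)$ is bounded.

Fix $\theta\in(0,1)$. Let $n$ be the last index with $w_n<\theta$, or $n=0$ if there is none. Then $w_k\ge\theta$ for $k>n$, and $\sum_{k>n}\alpha_3^k\le1/\theta$. For any $z$, split $\mu_k$ as $\mu_k\alpha_1^k+\mu_k\alpha_2^k+\mu_k\alpha_3^k$. Using (3.6), (2.3) and $\|a_k(z)\|\le2\|z\|$, we obtain
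$$\sum_{k>n}\mu_k\|a_k(z)\|^2\le\frac{L(z)^2}{c^2\theta}+L(z)+\frac{2\|z\|L(z)}{c\theta}.$$
Now (2.4) and the Cauchy–Schwarz inequality give, in the limit,
$$\|x-Py\|^2-\|x-y\|^2\le\theta(\|x\|+\|y\|)^2.$$
The left side is positive and $\theta$ is arbitrary, a contradiction.

*Case 2: $E\ne\{0\}$.* Let $b_1,\dots,b_r$ be an orthonormal basis of $E$. Put
$$Z=\{\pm b_1,\dots,\pm b_r,\pm2b_1\},\qquad M=|Z|.$$
Let $Q$ interchange $2b_1$ and $-2b_1$ and fix all other points. It is $F$-quasi-nonexpansive. Suppose that a sequence in $\mathcal S(F)$ converges to $Q$ on $Z$. All limits below are taken along this sequence, and we consider only sufficiently late terms. We have $L(x)\to0$ for $x\in Z$. The letter $\Gamma$ denotes constants depending only on $r$.

Fix a small $\delta\in(0,1/(6r))$, to be specified in terms of $r$. Call a family $(u_x)_{x\in Z}$ *$\delta$-close* if
$$|\langle u_x,u_y\rangle-\langle Qx,Qy\rangle|\le\delta\qquad(x,y\in Z).$$
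The family $(x_N)_{x\in Z}$ is $\delta$-close, whereas $(x_0)_{x\in Z}$ is not. Let $n$ be the last index for which $(x_n)_{x\in Z}$ is not $\delta$-close. We shall show that it is $\delta$-close after all.

Put
$$v_k=\sum_{x\in Z}v_k(x),\qquad\ell_k=\sum_{x\in Z}\ell_k(x,0),\qquad A_k=\max_{x\in Z}\|a_k(x)\|.$$
For $k>n$ we have $\langle U_kb_1,U_k(2b_1)\rangle\le-1$, while $\langle b_1,2b_1\rangle=2$. Hence $\|x_k-x\|\ge1$ for some $x\in\{b_1,2b_1\}$, and so $\alpha_3^k\le v_k$. By (2.3), $1-w_n=\sum_{k>n}w_k\alpha_3^k\to0$. Using (2.3) and (3.6) again, we find that
$$\sum_{k>n}\epsilon_k\to0,\qquad\text{where }\ \epsilon_k=v_k+\alpha_1^k\ell_k+(\alpha_1^k)^2\sum_{x\in Z}\|Ra_k(x)\|^2. \tag{3.7}$$

Fix $k>n$, and let bars denote averages over $Z$. By (2.5), the numbers
$$s_{xy}=\ell_k(x,0)+\ell_k(y,0)-2\langle a_k(x),y_k'\rangle-2\langle a_k(y),x_k'\rangle$$
are nonnegative. We have $s_{xx}=2\|a_k(x)\|^2$, and the average of all the $s_{xy}$ is $2\ell_k/M-4\langle\bar a_k,\bar x_k'\rangle$. Since $\bar x_{k-1}=\bar x_k'+\bar a_k$, it follows that
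$$A_k^2/M^2\le\ell_k+\|\bar x_k'\|^2-\|\bar x_{k-1}\|^2+\|\bar a_k\|^2. \tag{3.8}$$
We claim that
$$\alpha_1^k\|\bar a_k\|^2\le\alpha_1^kA_k^2/(2M^2)+\Gamma\epsilon_k. \tag{3.9}$$

If $\alpha_1^k<1/2$, then $\alpha_1^kA_k^2\le2\alpha_1^k(\alpha_2^k+\alpha_3^k)A_k^2\le\Gamma v_k$, which proves (3.9).

If $\alpha_1^k\ge1/2$, then $\|x_k'-x_k\|^2\le2v_k$. By (3.6) and (3.7), for late terms of the sequence and all such $k$, the family $(x_k')$ is $2\delta$-close and $\|Rx_k'\|\le\delta$. As $\sum_{x\in Z}Qx=0$, we have $\|\bar x_k'\|^2\le2\delta$. The formula for the average then shows that every $s_{xy}$ is at most $\Gamma(\ell_k+\sqrt\delta A_k)$. Averaging $s_{xy}$ over $x$ alone gives
$$|\langle\bar a_k,y_k'\rangle|\le\Gamma(\ell_k+\sqrt\delta A_k)\qquad(y\in Z).$$
A bound of the same form holds with $(I-R)y_k'$ in place of $y_k'$. For $y=b_1,\dots,b_r$, these $r$ vectors lie in $E$, and their Gram matrix differs from the identity by at most $3\delta$ in each entry. Its eigenvalues are therefore at least $1/2$, and the vectors form a basis of $E$. Since $\ell_k\le4M$, we obtain
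$$\|\bar a_k\|^2\le\Gamma(\ell_k+\delta A_k^2)+\|R\bar a_k\|^2.$$
Choosing $\delta$ so that $\Gamma\delta\le1/(2M^2)$ for this constant proves (3.9).

By (2.1), $\sum_{x\in Z}x=0$ and $\alpha_3^k\le v_k$, we also have
$$\alpha_1^k\bigl(\|\bar x_k'\|^2-\|\bar x_{k-1}\|^2\bigr)\le\|\bar x_k\|^2-\|\bar x_{k-1}\|^2+5v_k.$$
Multiply (3.8) by $\alpha_1^k$, use (3.9), and sum over $k>n$. This gives
$$\sum_{k>n}\alpha_1^kA_k^2\le\Gamma\Bigl(\|\bar x_N\|^2+\sum_{k>n}\epsilon_k\Bigr)\to0.$$
By (2.4) and $w_n\to1$, we get $\|x_n-y_n\|^2\ge\|Qx-Qy\|^2-o(1)$ for $x,y\in Z$. Since $\|x_n\|\le\|x\|=\|Qx\|$, it follows that
$$\langle x_n,y_n\rangle-\langle Qx,Qy\rangle\le o(1)\qquad(x,y\in Z).$$
The sum of these $M^2$ differences is $M^2\|\bar x_n\|^2\ge0$. Hence every difference tends to zero, contradicting the choice of $n$. □

We end with three consequences of Theorems 3.1 and 3.2.

**Corollary 3.4** *Let $\varepsilon_N^*$ be the infimum of the numbers $\varepsilon$ with the following property. For every separable $H$ and every quasi-nonexpansive $Q:C\to H$, some $S$-mapping generated by $N$ nonspreading self-mappings of $H\oplus\mathbb R$ with common fixed point set $F(Q)$ satisfies $\|Sx-Qx\|\le\varepsilon\operatorname{dist}(x,F(Q))$ on $C$. Then*
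$$\lim_{N\to\infty}N^2\varepsilon_N^*=\frac{\pi^2}{32}.$$

*Proof* If $b>\pi^2/32$, then (3.1) gives $N(b/N^2)\le N$ for large $N$. Apply Theorems 3.1 and 3.2. □

**Corollary 3.5** *Let $H$ be separable, $p\in C$ and $0\le\gamma<1$. Every mapping $G:C\to H$ with $\|Gx-p\|\le\gamma\|x-p\|$ for all $x\in C$ is the restriction of an $S$-mapping generated by nonspreading self-mappings of $H\oplus\mathbb R$ whose only common fixed point is $p$.*

*Proof* Choose $\kappa\in(\gamma,1)$, and apply Theorem 3.1 to $Qx=p+(Gx-p)/\kappa$ with $\eta=1-\kappa$. □

**Corollary 3.6** *Let $\Phi$ be a continuous function of the mutual distances between $2n$ points. Suppose that $\Phi(x_1,\dots,x_n,Sx_1,\dots,Sx_n)\ge0$ for all points $x_i$ and all $S$-mappings generated, with positive weights, by nonspreading self-mappings of a separable Hilbert space with a common fixed point. Then the same inequality holds for every quasi-nonexpansive mapping in a separable Hilbert space.*

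*Proof* Let $\eta\to0$ in Theorem 3.1. □

Thus, among inequalities of this kind that do not depend on $N$, the weights or the dimension, nothing can be added to the quasi-nonexpansiveness in Theorem 1.1.

## References

1. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
2. Kohsaka, F, Takahashi, W: Fixed point theorems for a class of nonlinear mappings related to maximal monotone operators in Banach spaces. Arch. Math. **91**, 166-177 (2008)
3. Iemoto, S, Takahashi, W: Approximating common fixed points of nonexpansive mappings and nonspreading mappings in a Hilbert space. Nonlinear Anal. **71**, e2082-e2089 (2009)
4. Kangtunyakarn, A, Suantai, S: Hybrid iterative scheme for generalized equilibrium problems and fixed point problems of finite family of nonexpansive mappings. Nonlinear Anal. Hybrid Syst. **3**, 296-309 (2009)
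5. Kangtunyakarn, A: Strong convergence of the hybrid method for a finite family of nonspreading mappings and variational inequality problems. Fixed Point Theory Appl. **2012**, 188 (2012)
6. Aoyama, K, Iemoto, S, Kohsaka, F, Takahashi, W: Fixed point and ergodic theorems for $\lambda$-hybrid mappings in Hilbert spaces. J. Nonlinear Convex Anal. **11**, 335-343 (2010)
7. Kocourek, P, Takahashi, W, Yao, JC: Fixed point theorems and weak convergence theorems for generalized hybrid mappings in Hilbert spaces. Taiwan. J. Math. **14**, 2497-2511 (2010)
8. Combettes, PL, Yamada, I: Compositions and convex combinations of averaged nonexpansive operators. J. Math. Anal. Appl. **425**, 55-70 (2015)
9. Reich, S, Zalas, R: A modular string averaging procedure for solving the common fixed point problem for quasi-nonexpansive mappings in Hilbert space. Numer. Algorithms **72**, 297-323 (2016)
10. Cegielski, A: Strict pseudocontractions and demicontractions, their properties and applications. arXiv:2307.07337 (2023)
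11. Ke, Y, Ma, C: Strong convergence theorem for a common fixed point of a finite family of strictly pseudo-contractive mappings and a strictly pseudononspreading mapping. Fixed Point Theory Appl. **2015**, 116 (2015)
12. Kirszbraun, MD: Über die zusammenziehende und Lipschitzsche Transformationen. Fundam. Math. **22**, 77-108 (1934)
13. Minty, GJ: On the extension of Lipschitz, Lipschitz-Hölder continuous, and monotone functions. Bull. Am. Math. Soc. **76**, 334-339 (1970)
14. Hundal, HS: An alternating projection that does not converge in norm. Nonlinear Anal. **57**, 35-61 (2004)
15. Sion, M: On general minimax theorems. Pac. J. Math. **8**, 171-176 (1958)
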